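# The Price of Independent Perturbations in Repeated Security Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far Follow the Perturbed Leader can exploit an attacker who strikes only a few of $n$ targets per round. Xu, Tran-Thanh and Jennings stated a regret bound for their FPL-UE strategy that grows only logarithmically with $n$. We show that this bound fails, and that under scheduling constraints no other independent noise restores it, even up to an additive $\widetilde O(n)$.

For every number $k\ge2$ of resources, we construct a game in which an adaptive attacker, striking at most one target per round, forces regret $\Omega\big(n^{k/(2k-1)}T^{(k-1)/(2k-1)}/(k^2\log^3 n)\big)$ over $T\ge n>2k$ rounds. This holds for every perturbed leader with importance-weighted reward estimates and noise that is independent across targets. Its noise laws, exploration and truncation may vary with time, provided they are fixed before play. For $k=\lceil\log_2T\rceil$ the bound is $\widetilde\Omega(\sqrt{nT})$, which is tight for this class.

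In contrast, correlated noise with one shared random scale attains the originally stated rate in every game, up to an additive $O(nk^2\log^3T)$. Independent noise does the same under matroid constraints.

**General Terms:** Game theory; Security; Theory

**Keywords:** Repeated Security Games; Follow the Perturbed Leader; Regret Lower Bounds

## 1. INTRODUCTION

In a repeated security game, a defender patrols at most $k$ of $n$ targets in each of $T$ rounds, and an attacker strikes at most $m$ of them. The defender learns only what happened where she patrolled. In applications such as wildlife protection, $n$ is much larger than $k$ and $m$, and patrols must obey scheduling constraints. Follow the Perturbed Leader (FPL) [7] is attractive here because it needs only a best-response routine.

Xu, Tran-Thanh and Jennings [14] proposed FPL-UE, which combines independent exponential noise, uniform exploration and Geometric Re-sampling [13]. Their Theorem 1 states that, under arbitrary scheduling constraints, its regret is $O(\Gamma)$, where
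$$\Gamma=\sqrt{km\sigma T\ln n},\qquad \sigma=\min\{k,m\}.$$
The proof applies the inequality $\|r_t\|_1\le m$ to the *estimated* reward vector, which need not satisfy it. Some correction is unavoidable: for $k=m=1$, merely locating the attacked target takes $\Omega(n)$ rounds.

For $k=1$, however, Bubeck, Cohen and Li [2] showed that a regularised algorithm achieves $O(\Gamma+n\log T)$. One would therefore hope to obtain $O(\Gamma)+\widetilde O(n)$ by retuning FPL-UE or giving its noise a better tail. We show that this hope fails, and we identify the cause.

- We prove a lower bound against adaptive attackers for all perturbed leaders with independent noise, preset parameters and importance-weighted reward estimates. Already for $k=2$ and $m=1$ it is $\widetilde\Omega(n^{2/3}T^{1/3})$. For $k=\lceil\log_2T\rceil$ it is $\widetilde\Omega(\sqrt{nT})$, which up to logarithms is the rate with no limit on the number of attacks.
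- We show that the obstruction needs both independence and scheduling constraints. Regret $O(\Gamma+nk\sigma\log^3T)$ is attained by correlated noise in every game, and by i.i.d. noise on matroids.
- For fixed $k\ge2$ and $m=1$, we show that independent noise reaches regret $\widetilde O(\sqrt T)$ in all games only at horizons $n^{\Theta(k)}$. The exponent lies between $2k$ and $4k$. With correlated noise, $n^2$ rounds suffice.

### 1.1 Additional Related Work

One line of work concerns sparse bandits. Kwon and Perchet [10] treated sparse losses. The algorithm of [2] handles sparse rewards by adding a log-barrier to the entropy regulariser, and Erez and Koren [4] give related bounds for contextual semi-bandits. Our ladder of noise scales is designed to imitate that barrier.

A second line asks whether perturbation can replace regularisation. Independent heavy-tailed noise gives optimal regret for ordinary bandits [6] and has been extended to matroid semi-bandits [3]. It cannot exactly reproduce the log-barrier [5] or the Tsallis entropy [8]. Lee et al. [11] propose hybrid noise as a counterpart of hybrid regularisers, and exhibit a noise law that violates the usual stability condition. These negative results are not regret lower bounds. Li et al. [12] reproduce separable regularisers on the simplex using correlated noise that depends on the current estimates, whereas our correlated law is fixed in advance.

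Our upper bounds build on the potential and hazard-rate analysis of Abernethy et al. [1]. We know of no earlier lower bound for sparse rewards that covers all independent noise laws.

## 2. PROBLEM FORMULATION

**The Game:** We use the model of [14]. The feasible patrols form a set $\mathcal V\subseteq\{0,1\}^n$. Each patrol covers at most $k$ targets, and each target is covered by some patrol. In round $t$ the defender picks $v_t\in\mathcal V$, and the attack determines a reward vector $r_t\in[0,1]^n$ with at most $m$ nonzero entries. The defender gains $r_t\cdot v_t$ and observes the covered entries of $r_t$. An attack on a covered target is a *catch*. Throughout, $T\ge n\ge2$ and $k,m\le n$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log T$.

**Information Assumptions:** The attacker knows the defender's algorithm and may adapt to the history $\mathcal F_{t-1}$. He does not see her randomness in the current round. As in the analysis of [14], the history includes her past reward estimates.

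**Regret:** We measure performance by
$$R_T=\max_{v\in\mathcal V}\ \mathbb E\sum_{t=1}^T r_t\cdot(v-v_t).$$

## 3. PERTURBED-LEADER DEFENCE STRATEGIES

We first define the class to which the lower bound applies, and then a strategy that escapes it.

**DEFINITION 1.** *A* perturbed leader *fixes before play, for each round $t$, a noise law $\mathcal D_t$ on $\mathbb R^n$, a rate $\gamma_t\in[0,1]$, a distribution $\nu_t$ on $\mathcal V$ and a cap $M_t\in[1,\infty]$. It maintains estimates $x_t$, starting from $x_1=0$.*

*With probability $\gamma_t$ it draws $v_t$ from $\nu_t$. Otherwise it draws a fresh $z\sim\mathcal D_t$ and plays the* leader*, a maximiser of $v\cdot(x_t+z)$, under any tie-breaking rule. It then sets*
$$x_{t+1,i}=x_{t,i}+K_{t,i}\,r_{t,i}\,v_{t,i}.$$
*Let $p_{t,i}=\mathbb P(v_{t,i}=1\mid\mathcal F_{t-1})$. Conditionally on $\mathcal F_{t-1}$, $r_t$ and $v_t$, the weight of each catch must satisfy*
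$$\tfrac12\le K_{t,i}\le M_t,\qquad \mathbb EK_{t,i}\le\frac1{p_{t,i}},\qquad \mathbb P\Big(K_{t,i}\ge\tfrac12\min\{M_t,1/p_{t,i}\}\Big)\ge\tfrac12. \tag{1}$$
*The strategy is* independent *if every $\mathcal D_t$ is a product measure.*

The marginals of $\mathcal D_t$ may differ, and need not have densities or moments.

**Geometric Re-sampling (GR):** GR simulates the current round until target $i$ is covered, and returns the number $G$ of simulations, truncated at $M_t$. It satisfies (1), because $\mathbb EG=1/p_{t,i}$ and $\mathbb P(G\ge y)\ge1-yp_{t,i}$. Hence FPL-UE is an independent perturbed leader under every tuning. Condition (1) also admits the exact weights $1/p_{t,i}$, and the implicit-exploration weights $1/(p_{t,i}+1/M_t)$ of [9].

All our upper bounds use untruncated GR, run only for catches. They therefore make at most $m+1$ best-response calls per round in expectation. Their exploration step is that of [14]: pick a uniformly random target and play a fixed patrol covering it.

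**The ladder:** Put
$$\Lambda=2\ln(4nT),\qquad \eta_*=\sqrt{k(1+\ln n)/(m\sigma T)}.$$
Given $A\ge1$ and $0<\eta\le1/A$, define the rungs $\lambda_j=2^j/\eta$. Let $J$ be the first index with $\lambda_J\ge3\sigma\Lambda^2nT$. The *$(A,\eta)$-ladder* gives probability $A/\lambda_j$ to $\lambda_j$ for $1\le j\le J$. These probabilities sum to at most $A\eta$, and the remainder goes to $\lambda_0$.

> **Algorithm 1: FPL with a Shared Scale (FPL-SS)**
>
> Set $A=48n\sigma\Lambda$, $\eta=\min\{\eta_*,1/A\}$ and $\gamma=1/T$. In each round:
> 1. Draw one scale $s$ from the $(A,\eta)$-ladder, a uniform target $I$, and a vector $\xi$ of i.i.d. standard exponentials.
> 2. Set $z=s\xi$. If $s>\lambda_0$, add $4k\Lambda s$ to $z_I$.
> 3. Explore with probability $\gamma$. Otherwise play the leader for $x_t+z$.
> 4. Update the estimates using GR.

## 4. PERFORMANCE ANALYSIS

**The zone game:** Let $N=\lfloor(n-1)/k\rfloor$. Form $k$ zones $Z_1,\dots,Z_k$ of $N$ targets each. The remaining targets, between $1$ and $k$ in number, form the headquarters, and we call one of them target $0$. A patrol covers either the whole headquarters or exactly one target in each zone. Every catch is worth $1$.

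**THEOREM 1.** *Let $k\ge2$, $T\ge n\ge2k+1$ and $L=\lceil\log_2n\rceil$. For every independent perturbed leader in the zone game, there is an adaptive attacker with $m=1$ such that*
$$R_T\ \ge\ \frac{n^{\frac k{2k-1}}\,T^{\frac{k-1}{2k-1}}}{2^{20}k^2L^3}\ =\ \frac{\sqrt T}{2^{20}k^2L^3}\left(\frac{n^{2k}}T\right)^{\frac1{4k-2}}.$$

The idea is as follows. When the headquarters leads, the zones are patrolled only after an unusually large perturbation. By independence, large perturbations rarely occur in all zones at once. So some zone is patrolled fairly often while its own noise is small, and a trailing target in that zone is then almost never covered. The attacker strikes this target until he is caught, and then switches to the new trailing target.

Correlating the noise removes the problem.

**THEOREM 2.** *In every game and against every attacker, FPL-SS has $R_T=O(\Gamma+nk\sigma\log^3T)$.*

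The next result describes what independent noise can achieve.

**PROPOSITION 3.** *Each of the following holds against every attacker.*

*(a) In every game, a retuned FPL-UE has $R_T=O(\sigma\sqrt{knT\ln n})$.*

*(b) In every game, some perturbed leader with i.i.d. noise has $R_T=O\big(\Gamma+\sigma\sqrt k\,n\,T^{\frac12-\frac1{4k}}\log^2T\big)$.*

*(c) If $\mathcal V$ consists of the bases or the independent sets of a matroid, some perturbed leader with i.i.d. noise has $R_T=O(\Gamma+nk\sigma\log^3T)$.*

Part (c) includes games without scheduling constraints. It also includes the zone game with the headquarters removed, so a single additional patrol is responsible for Theorem 1.

## 5. SINGLE-ATTACK SECURITY GAMES

Let $m=1$ and $T\ge n\ge2k+1$. Write $R^{\rm ind}$ for the best regret that an independent perturbed leader can guarantee in the worst game with parameters $n,k,T$. Substituting into the results above gives the following.

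**COROLLARY 4.**

*(a) If $k=\lceil\log_2T\rceil$, then $R^{\rm ind}=\widetilde\Theta(\sqrt{nT})$, whereas FPL-SS has regret $\widetilde O(\sqrt T+n)$.*

*(b) Fix $k\ge2$ and $a\ge2$, and let $T=\lceil n^a\rceil$. If $a<2k$, then $R^{\rm ind}\ge n^{\Omega(1)}\sqrt T$ as $n\to\infty$. If $a\ge4k$, then $R^{\rm ind}=\widetilde O(\sqrt T)$. FPL-SS has regret $\widetilde O(\sqrt T)$ for every $a\ge2$.*

For example, with two resources and $T=n^2$, independent noise incurs $\widetilde\Omega(n^{4/3})$ and FPL-SS incurs $\widetilde O(n)$.

## 6. PROOF OF THEOREM 1

Let $\kappa=2^{-20}k^{-2}L^{-3}$ and $R=\kappa\, n^{k/(2k-1)}T^{(k-1)/(2k-1)}$. Suppose for contradiction that the regret is at most $R$ against every attacker with $m=1$. Each attacker described below stays idle outside the rounds specified.

Two standard attacks give preliminary bounds. First, attack one uniformly chosen target of $Z_1$ during the first $\lfloor N/2\rfloor$ rounds. Until she covers it, the defender behaves as if there were no attack. She therefore misses it throughout with probability at least $1/2$, and so $R\ge N/6$.

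Second, attack one of two targets of $Z_1$ by a fair coin in every round. The defender gains at most $T/2$ in expectation. By Khintchine's inequality, the more frequent target is attacked at least $T/2+\sqrt{T/8}$ times in expectation. Some fixed sequence therefore shows that $R\ge\sqrt{T/8}$.

Since $R\le\kappa\sqrt{nT}$ and $N\ge n/(2k)$, we obtain
$$N\ge2^{36}k^3L^6,\qquad R\ge N/6\ge1. \tag{2}$$

We next derive two constraints on the strategy. Write $\nu_t(i)$ for the probability that $\nu_t$ covers $i$. For $i\in Z_g$, define
$$f_t(i,y)=\gamma_t(1-\nu_t(i))+(1-\gamma_t)\,\mathbb P_{z\sim\mathcal D_t}\Big(z_i+y\le\max_{j\in Z_g\setminus\{i\}}z_j\Big).$$

**LEMMA 5.** *For each zone target $i$ and integer $w\ge1$, fewer than $w$ rounds satisfy $f_t(i,2w)>2R/w$.*

PROOF. Otherwise, attack $i$ in $w$ such rounds. By (1), each attack raises $x_i$ by at most $1$ in expectation. So in each of these rounds, $x_{t,i}<2w$ with probability at least $1/2$. All other estimates are zero, so in such a state the defender misses $i$ with probability at least $f_t(i,2w)$. The regret exceeds $w\cdot\frac12\cdot2R/w=R$. □

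**LEMMA 6.** *At most $T/2$ rounds satisfy $M_t\le T/(2^{14}R)$.*

PROOF. Suppose more do. Since $M_t\ge1$, we have $T\ge2^{14}R$, and so $w=\lfloor T/100\rfloor\ge T/128\ge128R$. Fix distinct $i,j\in Z_1$. By Lemma 5, we can select $48w$ rounds with both $M_t\le w/(128R)$ and $f_t(i,2w)\le2R/w$. Attack $i$ in the first $16w$ of them and $j$ in the other $32w$.

The attacker could have stopped after the first phase, so the expected number of misses in that phase is at most $R$. Except with probability $R/(8w)$, it therefore contains at least $8w$ catches and ends with $x_i\ge4w$.

Call a round of the second phase *quiet* if $x_i\ge4w$ and $x_j\le2w$. In a quiet round, the leader covers $j$ only if $z_j\ge z_i+2w$. Also $\nu_t(j)\le1-\nu_t(i)$, so $p_{t,j}\le f_t(i,2w)\le2R/w$. In expectation, quiet rounds thus contain at most $64R$ catches and raise $x_j$ by at most $w/2$. By Markov's inequality, the whole second phase is quiet except with probability $1/4+R/(8w)$.

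The defender's expected gain is at most
$$16w+64R+32w\Big(\frac14+\frac R{8w}\Big)=24w+68R.$$
Covering $j$ earns $32w$, so the regret is at least $8w-68R>R$. □

Now set
$$q=\tfrac18(n/T)^{\frac k{2k-1}},\qquad \ell=\lceil32Rq^{-1/k}\rceil,\qquad \tau=2\ell,\qquad \delta=2R/\ell.$$
We have $q\tau\le128Rq^{(k-1)/k}\le128\kappa n$. Together with (2), this gives
$$8\delta\le\tfrac12q^{1/k},\qquad qT=2^{17}k^2L^3R\ge N,\qquad q\tau\le\frac N{2^{12}kL^3},\qquad \ell\le\frac T{32kL}. \tag{3}$$

Call a zone target $i$ *tame* in round $t$ if $f_t(i,\tau)\le\delta$. Call the round *regular* if $M_t\ge1/q$ and at most $N/(8L)$ zone targets are not tame.

By Lemma 6 and (3), at most $T/2$ rounds violate the first condition. By Lemma 5, there are at most $\ell kN$ pairs of a round and an untame target, so at most $8\ell kL\le T/4$ rounds violate the second. Hence at least $T/4$ rounds are regular.

Let $B$ be a set of $L$ targets in one zone, and put $\rho=45kLq/N$. Call $B$ a *trap* in round $t$ if the following holds for every $c\in B$ whenever $x_t$ is supported on $B\cup\{0\}$:
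$$1-p_{t,0}<q\ \text{ and }\ x_{t,b}\ge x_{t,c}+\tau\ \text{ for all }b\in B\setminus\{c\}\quad\Longrightarrow\quad p_{t,c}\le\rho. \tag{4}$$
The next lemma is the only step that uses independence.

**LEMMA 7.** *For each regular round, there are a zone $Z_h$ and a set $G\subseteq Z_h$ with $|G|\ge(1-\frac1{2L})N$ such that every $L$-subset of $G$ is a trap.*

PROOF. We drop the index $t$. If $\gamma(1-\nu(0))\ge q$, then (4) is vacuous. So assume $\gamma(1-\nu(0))<q$.

*Centring the noise.* Fix a median for each coordinate. In zone $Z_g$, take the two tame targets $i,j$ with the smallest medians, and let $\mu_g$ be the larger of these two medians. No patrol covers both targets, so $\gamma\le f(i,\tau)+f(j,\tau)\le2\delta\le1/2$. Since $\mathbb P(z_i\le\mu_g)\ge1/2$, independence and tameness give
$$\tfrac12\,\mathbb P\Big(\max_{b\in Z_g\setminus\{i\}}z_b\ge\mu_g+\tau\Big)\le\frac{\delta}{1-\gamma}\le2\delta.$$
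The same holds with $j$ in place of $i$.

Subtract $\mu_g$ from every coordinate of $Z_g$, and subtract $\sum_g\mu_g$ from $z_0$. This shifts all patrol scores equally. Writing $W_g=\max_{b\in Z_g}z_b$, we now have
$$\mathbb P(W_g\ge\tau)\le8\delta\le\tfrac12. \tag{5}$$
Moreover, all but at most one of the tame targets $b$ in each zone satisfy $\mathbb P(z_b\ge0)\ge1/2$.

*Choosing the zone.* Let $Y$ be the total noise on the headquarters. Put $S=\sum_gW_g-Y$ and $S_g=S-W_g$, and note that $S_g$ is independent of the noise in $Z_g$. Define
$$u_g=\min\{y:\mathbb P(S_g>y)\le4q\}.$$
Choose $h$ maximising $u_h$, and write $u=u_h$. If $S\ge u+\tau$, then either $W_g\ge\tau$ for every $g$, or $S_g>u\ge u_g$ for some $g$. By independence, (3) and (5),
$$\mathbb P(S\ge u+\tau)\le(8\delta)^k+4kq\le5kq. \tag{6}$$

*Choosing the targets.* Let $y\ge\tau$. Considering the event that exactly one coordinate of $Z_h$ reaches $y$, and using (5), we get $\mathbb P(W_h\ge y)\ge\frac12\sum_{c\in Z_h}\mathbb P(z_c\ge y)$. Define
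$$\pi_c=\mathbb P\big(z_c\ge\max\{\tau,\ u+\tau-S_h\}\big).$$
Conditioning on $S_h$ and applying (6) gives $\sum_{c\in Z_h}\pi_c\le10kq$. Also $\sum_{c\in Z_h}\gamma\nu(c)=\gamma(1-\nu(0))<q$.

Let $G$ consist of the targets $c\in Z_h$ with
$$\mathbb P(z_c\ge0)\ge\tfrac12\qquad\text{and}\qquad\pi_c+\gamma\nu(c)\le44kLq/N.$$
At most $N/(8L)+1+N/(4L)\le N/(2L)$ targets are excluded.

*Verifying (4).* Take an $L$-set $B\subseteq G$ and a state satisfying the premise of (4). Put $y=x_0-x_c-\tau$, and fix $b\in B\setminus\{c\}$. If $z_b\ge0$ and $S_h>y$, then a patrol through $b$ strictly beats the headquarters. Hence $q>1-p_0\ge\frac14\mathbb P(S_h>y)$, which forces $y\ge u$.

If the leader covers $c$, it scores at least as much as the headquarters, and at least as much as any patrol obtained by replacing $c$. Thus
$$z_c+S_h\ge y+\tau\ge u+\tau,\qquad z_c\ge z_b+\tau\ \text{ for all }b\in B\setminus\{c\}.$$
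The part of this event with $z_c\ge\tau$ has probability at most $\pi_c$. If instead $z_c<\tau$, then $S_h>u$ and the other $L-1$ coordinates of $B$ are all negative. This has probability at most $4q\cdot2^{-(L-1)}\le4q/N$. Therefore $p_c\le\gamma\nu(c)+\pi_c+4q/N\le\rho$. □

Some zone is selected by Lemma 7 in at least $T/(4k)$ rounds. In each such round, a uniformly random $L$-subset of that zone lies in $G$ with probability at least $1/2$. So one fixed set $B$ is a trap in a fixed collection of $T'\ge T/(8k)$ rounds.

**The attack.** The attacker acts only in these $T'$ rounds. He keeps a designated target $c\in B$. At the start, and after each catch on $c$, he resets $c$ to a minimiser of the estimates over $B$; this begins a new *epoch*. In each of the $T'$ rounds he follows the first rule that applies:

1. If $1-p_{t,0}\ge q$, attack target $0$.
2. If some $b\in B\setminus\{c\}$ has $x_{t,b}<x_{t,c}+\tau$, attack such a $b$.
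3. Attack $c$.

The estimates stay supported on $B\cup\{0\}$. By (4), rule 3 produces at most $\rho T'$ catches in expectation. Since $qT\ge N$, we have $\rho T'\ge1$, so the expected number of epochs is at most $2\rho T'$.

Under rule 2, we have $p_{t,b}\le1-p_{t,0}<q$ and $M_t\ge1/q$. By (1), each such catch has weight at least $1/(2q)$ with conditional probability at least $1/2$. Within an epoch, $x_c$ stays fixed until the closing catch, and every $x_b$ starts at or above it. So each $b$ has at most $2q\tau+1$ catches of weight at least $1/(2q)$ per epoch.

Let $C$ be the expected number of catches on $B$. By (2) and (3), $2q\tau+1\le N/(2^{10}kL^3)$, and hence
$$C\le\rho T'+2(L-1)(2q\tau+1)\cdot2\rho T'\le4L(2q\tau+1)\rho T'\le\frac{qT'}{4L}.$$

Finally, let $\bar a_i$ be the expected number of attacks on target $i$, and let $\bar a=\max_i\bar a_i\ge T'/(L+1)$. Some fixed patrol earns at least $\bar a$ in expectation. By rule 1, the defender earns at most $(1-q)\bar a_0+C$. Therefore
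$$R_T\ge q\bar a-C\ge\frac{qT'}{4L}\ge\frac{qT}{32kL}>R.$$
This contradiction proves Theorem 1. □

## 7. PROOFS OF THE UPPER BOUNDS

All four strategies use a constant exploration rate $\gamma\in(0,1/2]$ and noise of the form $z_i=s_i\xi_i+d_i$. The $\xi_i$ are i.i.d. standard exponentials. The pair of vectors $(s,d)$ is independent of $\xi$, takes finitely many values, and satisfies $s_i\ge1/\eta$ and $d_i\ge0$.

Let $p_i(x)$ be the probability of covering $i$ in state $x$. Let $\mathcal E$ be the event $\max_i\xi_i\le\Lambda$, which fails with probability at most $1/(16T)$. Recall that $\mathbb E\max_i\xi_i\le1+\ln n$.

**LEMMA 8.** *Suppose that for every $x\ge0$ and every $i$ with $p:=p_i(x)<4\sigma\eta$, the value $U=\sigma\Lambda/p$ satisfies*
$$\mathbb P\big(s_i<U\text{ and the leader for }x+Ue_i+z\text{ covers }i\big)\le1/T. \tag{7}$$
*Then $R_T\le\gamma\sigma T+\mathbb E\max_vv\cdot z+O(\eta\sigma mT+m)$.*

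PROOF. Let $\bar v$ be the mean exploration patrol, and define
$$\Phi(x)=(1-\gamma)\,\mathbb E\max_vv\cdot(x+z)+\gamma\,\bar v\cdot x.$$
This function is convex. Since $z$ has a density, $\nabla\Phi(x)=(p_i(x))_i$. Put $\hat r_t=x_{t+1}-x_t$ and $D_t=\Phi(x_{t+1})-\Phi(x_t)-\nabla\Phi(x_t)\cdot\hat r_t$.

Untruncated GR makes $\hat r_t$ conditionally unbiased for $r_t$. Also $\Phi(x_{T+1})\ge(1-\gamma)v\cdot x_{T+1}$ and $v\cdot r_t\le\sigma$ for every $v$. Telescoping gives
$$R_T\le\gamma\sigma T+\mathbb E\max_vv\cdot z+\sum_t\mathbb ED_t.$$

Fix $x=x_t$, and let $F_i(y)=\int_0^y\big(p_i(x+ue_i)-p_i(x)\big)\,du$. The integrand is nonnegative and nondecreasing. Since $\hat r_t$ has at most $\sigma$ nonzero entries, convexity gives $D_t\le\frac1\sigma\sum_iF_i(\sigma\hat r_{t,i})$. An attacked target $i$ therefore contributes at most $(p/\sigma)\,\mathbb EF_i(\sigma K)$ in conditional expectation, where $p=p_i(x)$ and $K$ is geometric with mean $1/p$.

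Given all the noise except $\xi_i$, the leader covers $i$ when $\xi_i$ exceeds a threshold. Adding $u$ to $x_i$ lowers this threshold by $u/s_i$, so it multiplies the conditional probability by at most $e^{u/s_i}$.

If $p\ge4\sigma\eta$, this gives $F_i(y)\le p\eta y^2e^{\eta y}$. The contribution is at most $\eta\sigma\,\mathbb E[(pK)^2e^{pK/4}]=O(\eta\sigma)$, because $\mathbb P(pK>y)\le e^{1-y}$.

If $p<4\sigma\eta$, splitting on whether $s_i\ge U$ and using (7) gives $p_i(x+Ue_i)\le ep+1/T$. So $F_i(y)\le y(2p+1/T)$ for $y\le U$, while $F_i(y)\le y$ always. The contribution is at most
$$2p+\frac1T+p\,\mathbb E\big[K\,\mathbf 1\{K>\Lambda/p\}\big]\le8\sigma\eta+\frac1T+(\Lambda+1)e^{1-\Lambda}\le8\sigma\eta+\frac2T.$$
Summing over at most $m$ targets in each of $T$ rounds completes the proof. □

Whenever (7) has to be checked, we have $\gamma/n\le p<4\sigma\eta$, and so
$$1/\eta<U\le\sigma\Lambda n/\gamma. \tag{8}$$
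We also use two facts about the ladder. First, $J=O(\Lambda)$. Second, for $1/\eta<y\le3\sigma\Lambda^2nT$, some rung $\lambda_j$ with $j\ge1$ lies in $[y,2y)$ and has probability at least $A/(2y)$.

**PROOF OF THEOREM 2.** Take $x,i,p,U$ as in Lemma 8, and let
$$\Delta=\max_vv\cdot x-\max_{v:\,v_i=1}v\cdot x.$$
We claim that $\Delta>6k\Lambda U$. Otherwise, choose a rung $\lambda\in[3U,6U)$. Suppose that there is no exploration, $s=\lambda$, $I=i$ and $\mathcal E$ holds. The added amount $4k\Lambda\lambda$ then exceeds $\Delta+k\Lambda\lambda$, so $i$ is covered. This gives
$$p\ge\frac12\cdot\frac A{6U}\cdot\frac1n\cdot\frac12=2p,$$
which is impossible.

If $s<U$ and $\mathcal E$ holds, then $0\le v\cdot(Ue_i+z)\le6k\Lambda U<\Delta$ for all $v$. The leader for $x+Ue_i+z$ therefore misses $i$, which proves (7). Finally,
$$\mathbb E\max_vv\cdot z\le k(1+\ln n)(1/\eta+AJ)+4k\Lambda AJ.$$
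Since $\eta\le\eta_*$ and $1/\eta\le1/\eta_*+A$, Lemma 8 gives $R_T=O(\Gamma+nk\sigma\Lambda^3)$. □

**PROOF OF PROPOSITION 3(a).** Take $s_i=1/\eta$ and $d_i=0$, with
$$\eta=\sqrt{k(1+\ln n)/(n\sigma^2T)},\qquad\gamma=4n\sigma\eta.$$
If $\gamma>1/2$, the trivial bound $R_T\le\sigma T$ suffices under any tuning. Otherwise $p_i(x)\ge4\sigma\eta$ always, so (7) is vacuous and Lemma 8 gives the claim. □

**PROOF OF PROPOSITION 3(b).** Set $\eta=\eta_*$ and
$$\varepsilon=(32\sigma\eta)^{1/k},\qquad\gamma=n\Lambda\sqrt{k\varepsilon/T},\qquad X=\gamma\sigma T.$$
Since $\sigma\eta\le\sqrt{k\Lambda/T}$, we have $X=O(\sigma\sqrt k\,n\Lambda^2T^{1/2-1/(4k)})$. It suffices to achieve regret $O(\Gamma+X+m)$. If $\gamma>1/2$, every strategy does so. If $n\varepsilon>1/2$, the strategy of part (a) does so. Assume neither holds.

Let $\lambda=\sigma\Lambda n/\gamma$, so that $\lambda\ge\sigma\sqrt{2nT/k}\ge1/\eta$. Let $H=4k\Lambda\lambda$. Independently make each target *heavy* with probability $\varepsilon$. Heavy targets have $(s_i,d_i)=(\lambda,H)$, and the others have $(1/\eta,0)$.

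Suppose (7) fails. By (8), $U\le\lambda$. So there is an outcome in $\mathcal E$ in which $i$ is not heavy and the leader $v$ for $x+Ue_i+z$ covers $i$. Let $Q$ be the heavy set in that outcome. Every patrol $v'$ satisfies
$$(v'-v)\cdot(x+H\mathbf 1_Q)\le U+k\Lambda\lambda\le2k\Lambda\lambda.$$
Let $Q'$ consist of $i$ and the members of $Q$ covered by $v$, so that $|Q'|\le k$. Every patrol $v'$ that misses $i$ satisfies
$$(v'-v)\cdot(x+H\mathbf 1_{Q'})\le2k\Lambda\lambda-H=-2k\Lambda\lambda.$$
Thus the leader in state $x$ covers $i$ whenever the heavy set is exactly $Q'$ and $\mathcal E$ holds. It follows that
$$p\ge\tfrac14\varepsilon^k(1-\varepsilon)^n\ge\varepsilon^k/8=4\sigma\eta,$$
a contradiction. So (7) holds. Also,
$$\mathbb E\max_vv\cdot z\le\frac{k(1+\ln n)}\eta+n\varepsilon(\lambda+H)\le\frac{k(1+\ln n)}\eta+5X,$$
and Lemma 8 completes the proof. □

**PROOF OF PROPOSITION 3(c).** Let $A=100\sigma\Lambda^2$, $\eta=\min\{\eta_*,1/(4nA)\}$, $\gamma=1/T$ and $d=0$. Draw each $s_i$ independently from the $(A,\eta)$-ladder. The perturbed scores are almost surely positive and distinct. By the greedy algorithm, the leader covers $i$ exactly when $i$ is not spanned by the targets of higher score.

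Take $x,i,p,U$ as in Lemma 8, and let $P=\{j:x_j\ge x_i+2\Lambda U\}$. Suppose $P$ does not span $i$. With probability at least $1/2$, all $j\ne i$ have $s_j=1/\eta$ and $\xi_j\le\Lambda$, and hence $z_j\le\Lambda U$. If also $z_i\ge3\Lambda U$, the leader covers $i$. Using a rung in $[3\Lambda U,6\Lambda U)$ and the event $\xi_i\ge1$, we obtain
$$p\ge\frac12\cdot\frac12\cdot\frac A{6\Lambda U}\cdot\frac1e>p,$$
which is impossible.

So $P$ spans $i$. The leader for $x+Ue_i+z$ can then cover $i$ only if $U+z_i\ge2\Lambda U$. When $s_i<U$ this requires $\xi_i>\Lambda$, which proves (7). Finally, $\mathbb E\max_vv\cdot z\le k(1+\ln n)/\eta+nAJ$, and Lemma 8 gives the claim. □

## 8. CONCLUSIONS

Up to an additive term nearly linear in $n$, a perturbed leader can attain the rate stated for FPL-UE. Under general scheduling constraints, no independent perturbed leader can. For fixed $k\ge2$ and one attack per round, independence delays the $\widetilde O(\sqrt T)$ regime to $n^{\Theta(k)}$ rounds, whereas a shared scale reaches it within $n^2$ rounds.

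The lower bound uses an adaptive attacker who sees past estimates. It does not cover oblivious attackers, noise laws adapted to observations, or estimators outside (1). These cases remain open, as does the exact horizon exponent between $2k$ and $4k$.
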